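# Learning any group of rotations with little regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning of an unknown element of a closed subgroup $G$ of the orthogonal group $\mathcal O(n)$ from pairs of unit vectors. This includes every finite-dimensional orthogonal representation of every compact group. We determine the minimax regret for all such $G$ up to a factor $O(\log n)$. Over $T\ge r$ trials it lies between $\frac14\sqrt{rT}$ and $O(\sqrt{rT}\log n)$, where $r$ is the largest number of independent characters, in a sense made precise below, with which an *abelian* subgroup of $G$ acts. The upper bound also holds with $T$ replaced by the loss of the best group element, at an additive cost of $O(r\log^2 n)$. For connected semisimple groups, $r$ can be replaced by the rank of the group, whatever the representation. We also show that the factor $\log n$ cannot be reduced below $\sqrt{\log n/\log\log n}$.

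## 1 Introduction

Smith and Warmuth [SW08] asked how to learn a rotation online. One motivation was that rotations can represent many other transformations, and in a suitable sense all Lie groups [DHSA93]. Hazan, Kale and Warmuth [HKW10, HKW16] showed that the minimax regret for $\mathcal{SO}(n)$ is $\Theta(\sqrt{nT})$. The journal version obtains the upper bound by gradient descent.

This does not tell us how hard the other groups are to learn. Suppose that an unknown rotation of $\mathbb R^m$ acts on tensors of order $k$, such as the moments of a point cloud. Treating it as an arbitrary rotation of the tensor space gives regret $O(m^{k/2}\sqrt T)$, with predictions outside the group. Running Hedge on a net of the group [CBL06] pays for all of its roughly $m^2$ parameters and gives $O(m\sqrt{T\log(kT)})$. We show that for fixed $k$ the answer is $\sqrt{mT}$ up to a logarithmic factor. In the other direction, there are one-parameter subgroups of $\mathcal{SO}(n)$ that are as hard to learn as $\mathcal{SO}(n)$ itself. So the regret is governed neither by the dimension of the space nor by that of the group.

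The lower bound of [HKW10] uses only diagonal matrices. That the commutative case is the hardest one has been observed for several matrix problems, under the name *free matrix lunch* [War07, KKW11]. We prove that, up to logarithmic factors, this holds for every compact group. Earlier regret bounds treat particular classes, such as rotations [HKW16], permutations [HW09], or convex sets of quantum objects [BGG+24]. We know of no previous characterization for general compact groups.

The proof has two parts. First, finite groups, abelian groups and simple groups of small rank have nets whose size is controlled by their abelian subgroups. This fails for classical groups of large rank. Second, a classical group of large rank can act on $\mathbb R^n$ only through tensors of logarithmic order, and such actions tolerate a large amount of Gaussian noise. Our algorithm exploits this by regularizing with the entropy of a Gaussian kernel matrix.

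Several ingredients come from elsewhere. The von Neumann entropy regularizer is that of [TRW05, WK06], and its kernel form is studied in [Bac23]. Gaussian smoothing of multilinear forms is familiar from PAC-Bayesian bounds for tensors [Zhi24]. The relation between dissociated characters and metric entropy in abelian groups belongs to the theory of Sidon sets [Pis83]. For finite groups we use the Bieberbach–Frobenius proof of Jordan's theorem and a theorem on large nilpotent subgroups [Pyb97, Sab22].

**Outline of paper:** Section 2 states the problem and the results, and collects the facts about groups and entropy that we need. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds.

## 2 Preliminaries and Problem Statement

### 2.1 Notation.

Throughout, $n\ge2$, $\ell:=\lceil\log_2 n\rceil$, and $G\neq\{I\}$ is a closed subgroup of $\mathcal O(n)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

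For $X\subseteq\mathcal O(n)$, let $N(X,\varepsilon)$ be the least number of sets of spectral diameter at most $\varepsilon$ that cover $X$. For product sets,
$$N(XY,\varepsilon+\varepsilon')\le N(X,\varepsilon)\,N(Y,\varepsilon'). \tag{1}$$
A standard complex Gaussian vector $\zeta\in\mathbb C^M$ has density $\pi^{-M}e^{-\|\zeta\|^2}$. We use the basic theory of compact Lie groups as in [BtD85].

### 2.2 The online problem for a group.

The learner knows $G$. In trial $t=1,\dots,T$:

1. The learner chooses a distribution $\mu_t$ on $G$ and draws $R_t$ from it.
2. Unit vectors $x_t,y_t\in\mathbb R^n$ are revealed.
3. The learner pays $L_t(R_t)$, where $L_t(R)=\frac12\|Rx_t-y_t\|^2=1-y_t^\top Rx_t$.

Writing $L_t(\mu)$ for the mean of $L_t$ under $\mu$, the expected regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T L_t(\mu_t)-\min_{R\in G}\sum_{t=1}^TL_t(R).$$
Our lower bounds hold even if the learner sees $x_t$ first and may predict any unit vector.

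### 2.3 Main Result.

A closed abelian subgroup $A\subseteq G$ is simultaneously diagonalizable over $\mathbb C$. The diagonal entries are characters $\chi:A\to\mathbb C$, called the *weights* of $A$. Characters $\chi_1,\dots,\chi_q$ are *dissociated* (or quasi-independent) if
$$\chi_1^{e_1}\cdots\chi_q^{e_q}\not\equiv1\quad\text{for every nonzero } e\in\{-1,0,1\}^q.$$
We define
$$r(G):=\text{the largest size of a dissociated set of weights of a closed abelian subgroup of }G,$$
and abbreviate it to $r$. Clearly $1\le r\le n$, and $r$ does not increase on passing to a subgroup. The weights of a maximal torus span its character lattice, so $r\ge\operatorname{rank}G$.

**Theorem 1** *For every $G$, $T$ and $L\ge0$ there is a randomized online algorithm such that, on every sequence of $T$ examples on which some element of $G$ has total loss at most $L$,*
$$\mathrm{Regret}_T\le O\big(\sqrt{rL}\,\log n+r\log^2n\big).$$
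*In particular, regret $O(\sqrt{rT}\log n)$ is achievable on all sequences.*

**Theorem 2** *For every $G$, $T$ and online algorithm, some sequence of $T$ examples forces $\mathrm{Regret}_T\ge\frac14\min\{T,\sqrt{rT}\}$.*

Taking $T=\lfloor L/2\rfloor$ gives the lower bound $\Omega(\sqrt{rL})$ for $L\ge2r$.

For $\mathcal{SO}(n)$ and for the permutation matrices, $\lfloor n/2\rfloor\le r\le n$. For the circle acting on $\mathbb R^{2q}$ with frequencies $1,2,4,\dots,2^{q-1}$, we have $r=q$. For semisimple groups our proof gives a simpler statement.

**Corollary 4** *If $G$ is connected and semisimple and $T\ge\operatorname{rank}G$, then the minimax regret lies between $\frac14\sqrt{T\operatorname{rank}G}$ and $O(\sqrt{T\operatorname{rank}G}\,\log n)$.*

For example, a rotation of $\mathbb R^m$, $m\geq 3$, acting on tensors of order $k$ can be learned with regret $O(k\sqrt{mT}\log m)$. Theorem 3, stated and proved in Section 4, shows that a logarithmic loss in Theorem 1 is unavoidable.

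### 2.4 Groups with small nets.

In this subsection $0<\varepsilon\le1$.

**Lemma 5** *Let $A\subseteq G$ be a closed abelian subgroup. There are weights $\chi_1,\dots,\chi_q$ with $q\le r$ such that every weight of $A$ has the form $\prod_i\chi_i^{e_i}$ with $e_i\in\{-1,0,1\}$. Moreover $N(A,\varepsilon)\le(8n/\varepsilon)^r$.*

**Proof:** Take a maximal dissociated set of weights. Adding any other weight creates a relation in which that weight has exponent $\pm1$. This proves the first statement. It follows that
$$\|a-a'\|\le\sum_i|\chi_i(a)-\chi_i(a')|\qquad (a,a'\in A).$$
If $q\ge 1$, divide the unit circle into $\lceil2\pi q/\varepsilon\rceil\le 8n/\varepsilon$ equal arcs, and classify $a$ by the arcs containing $\chi_1(a),\dots,\chi_q(a)$. If $q=0$, the group is trivial. ■

For finite groups we use the following published result, which relies on the classification of finite simple groups.

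> **Nilpotent subgroup theorem** ([Sab22], building on [Pyb97]). There is an absolute constant $c>0$ such that every finite group $X$ of order at least $3$ has a nilpotent subgroup of order at least $|X|^{c/\log\log|X|}$.

**Lemma 6** *Every finite subgroup $F\subseteq G$ has an abelian normal subgroup $B$ with $\log|F/B|=O(r\ell^2)$. Consequently $\log N(F,\varepsilon)=O(r\ell^2+r\log(1/\varepsilon))$.*

**Proof:** Let $B$ be generated by the elements $f\in F$ with $\|f-I\|<1/2$. These elements commute with each other; the classical proof is recalled in Appendix B. They are also permuted by conjugation, so $B$ is abelian and normal. Elements of different cosets of $B$ are at distance at least $1/2$. A volume comparison in the spectral unit ball therefore gives $|F/B|\le5^{n^2}$.

We may assume $|F/B|\ge3$. By the nilpotent subgroup theorem there is a subgroup $H$ with $B\subseteq H\subseteq F$ such that $H/B$ is nilpotent and
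$$\log|F/B|\le O(\ell)\cdot\log|H/B|. \tag{2}$$
Let $A$ be maximal among the abelian normal subgroups of $H$ that contain $B$.

We claim that the centralizer $C$ of $A$ in $H$ equals $A$. Otherwise $C/A$ is a nontrivial normal subgroup of the nilpotent group $H/A$, so it contains a nontrivial element $hA$ of the center of $H/A$. Then $A$ and $h$ generate a larger abelian normal subgroup, a contradiction.

By conjugation, $H$ permutes the weights of $A$, of which there are at most $n$. An element that fixes the weights $\chi_1,\dots,\chi_q$ of Lemma 5 fixes all weights. It then centralizes $A$, and so lies in $A$. Hence $|H/A|\le n^r$.

Finally, a set of diameter at most $1/3$ meets at most one coset of $B$. So $|A/B|\le N(A,1/3)\le(24n)^r$. Thus $\log|H/B|=O(r\ell)$, and (2) gives the first statement. The second follows by applying Lemma 5 to $B$. ■

**Lemma 7** *If $S\subseteq\mathcal O(n)$ is a compact connected semisimple group, then $N(S,\varepsilon)\le(27n^2/\varepsilon)^{\dim S}$.*

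**Proof:** Every element of $S$ is conjugate in $S$ to $\exp(2\pi i\sum_jt_jH_j)$, where $t_j\in[0,1]$ and the $H_j$ are the simple coroots. There are at most $n$ of these. By the representation theory of $\mathfrak{sl}_2$, we have $\|H_j\|\le n-1$. So $S$ is the exponential of the spectral ball of radius $2\pi n^2$ in its Lie algebra. This ball is covered by $(1+8\pi n^2/\varepsilon)^{\dim S}$ sets of diameter $\varepsilon$, and the exponential is $1$-Lipschitz on skew-symmetric matrices. ■

### 2.5 Large classical groups.

Call a compact connected simple Lie group *large* if its simply connected cover is $\mathrm{SU}(m)$, $\mathrm{Sp}(m)$, $\mathrm{Spin}(2m)$ or $\mathrm{Spin}(2m+1)$ with $m\ge8\ell$. Call it *small* otherwise. A small group $S$ has $\dim S=O(\ell\operatorname{rank}S)$, so Lemma 7 is adequate for it.

The cover of a large group has rank at least $m-1$. It has a natural orthogonal representation on $\mathbb R^d$, where $d$ is $2m$, $4m$, $2m$ or $2m+1$, respectively. The following fact about highest weights is proved in Appendix A.

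**Lemma 8** *Let $W$ be an irreducible complex representation of the cover of a large group, with $\dim W\le n$. There is an integer $a\ge0$ such that $W$ is a subrepresentation of $(\mathbb C^d)^{\otimes a}$ and $\dim W\ge(m/\ell)^a$.*

### 2.6 The entropy of a Gaussian kernel.

For a finitely supported distribution $\mu$ on $\mathbb R^M$, define
$$K_\mu(z,z')=\sqrt{\mu(z)\mu(z')}\;e^{-\|z-z'\|^2/2},\qquad H(\mu)=-\operatorname{Tr}K_\mu\log K_\mu .$$
The *capacity* $\operatorname{cap}(\mathcal Z)$ of a set $\mathcal Z\subseteq\mathbb R^M$ is the supremum of $H(\mu)$ over such distributions supported in $\mathcal Z$.

We realize this kernel in the space of entire functions on $\mathbb C^M$ that are square integrable for the standard complex Gaussian. The inner product is $\langle f,g\rangle=\mathbf E\,\overline{f(\zeta)}g(\zeta)$. For real $z$ put
$$\psi_z(\zeta)=\exp(z^\top\zeta-\|z\|^2/2).$$
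These are linearly independent unit vectors with $\langle\psi_z,\psi_{z'}\rangle=e^{-\|z-z'\|^2/2}$. For every polynomial $p$,
$$\langle\psi_{z'},p\psi_z\rangle=p(z')\langle\psi_{z'},\psi_z\rangle,\qquad \|p\psi_z\|^2=\mathbf E|p(z+\zeta)|^2. \tag{3}$$
The first identity is the reproducing formula $\mathbf E[e^{z'^\top\bar\zeta}f(\zeta)]=f(z')$. The second holds because $|\psi_z(\zeta)|^2e^{-\|\zeta\|^2}=e^{-\|\zeta-z\|^2}$.

The density operator $P_\mu=\sum_z\mu(z)\psi_z\psi_z^*$ has the same nonzero eigenvalues as $K_\mu$. Thus $H(\mu)$ is its von Neumann entropy, whose standard properties [NC00, Chapter 11] we use below.

**Lemma 9**

*(a) $\operatorname{cap}(\mathcal Z_1\times\mathcal Z_2)\le\operatorname{cap}(\mathcal Z_1)+\operatorname{cap}(\mathcal Z_2)$.*

*(b) $\operatorname{cap}(\mathcal Z_1\cup\dots\cup\mathcal Z_k)\le\log k+\max_j\operatorname{cap}(\mathcal Z_j)$.*

*(c) If $\mathcal Z$ lies in a ball of radius $\sqrt E$ in an $M$-dimensional affine space, then $\operatorname{cap}(\mathcal Z)\le E+E\log(1+M/E)$.*

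**Proof:** Part (a) is subadditivity of entropy, since $\psi_{(z_1,z_2)}=\psi_{z_1}\otimes\psi_{z_2}$. Part (b) holds because the entropy of a mixture is at most the entropy of the mixing weights plus the average entropy of the components.

Part (c) is the usual entropy bound for bosonic modes [YO93]. Since $K_\mu$ depends only on distances, assume that the ball is centered at $0\in\mathbb R^M$. In the orthonormal basis $\zeta^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N^M$, the squared coefficients of $\psi_z$ form a product of Poisson distributions with means $z_j^2$. So the diagonal of $P_\mu$ is a distribution with $\mathbf E\sum_j\beta_j\le E$, and its Shannon entropy is at least $H(\mu)$. Gibbs' inequality, applied against independent geometric variables of mean $E/M$, bounds that entropy by
$$M\log(1+E/M)+E\log(1+M/E).$$
The first term is at most $E$. ■

## 3 Algorithm and Analysis

A *model* of $G$ consists of a polynomial map $\Psi:\mathbb C^M\to\mathbb C^{n\times n}$ and a point $z_R\in\mathbb R^M$ for each $R\in G$, such that
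$$\Psi(z_R)=R,\qquad \mathbf E\,|w^*\Psi(z_R+\zeta)x|^2\le6\|w\|^2\|x\|^2\quad\text{for all }w,x\in\mathbb C^n. \tag{4}$$
The capacity of the model is $\operatorname{cap}(\{z_R:R\in G\})$.

Condition (4) concerns one matrix coefficient at a time. The noisy matrix $\Psi(z_R+\zeta)$ may be very far from $R$ in spectral norm. This is why a model can be much cheaper than a net.

The points $z_R$ are distinct, so we may regard a finitely supported distribution $\mu$ on $G$ as a distribution on $\mathbb R^M$. This defines $H(\mu)$ and $P_\mu$.

---

**Algorithm 1** Kernel entropy regularization

1. Input: a model of $G$, the horizon $T$, and a rate $\eta>0$.
2. Choose a finite set $G'\subseteq G$ that has a point within spectral distance $1/T$ of every element of $G$.
3. **for** $t=1$ to $T$ **do**
4. &emsp;Let $\mu_t$ minimize $\Phi_t(\mu):=\eta\sum_{s<t}L_s(\mu)-H(\mu)$ over distributions on $G'$.
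5. &emsp;Play $R_t\sim\mu_t$ and observe $(x_t,y_t)$.
6. **end for**

---

The size of $G'$ does not enter the regret bound. The next two theorems imply Theorem 1.

**Theorem 10** *Suppose the model has capacity at most $D$, where $D\ge1$, and some element of $G$ has total loss at most $L$. With $\eta=\sqrt{D/(12(L+1))}$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le7\sqrt{D(L+1)}+12D+1.$$

**Theorem 11** *Every $G$ has a model of capacity $O(r\ell^2)$. If $G$ is connected and semisimple, it has a model of capacity $O(\ell^2\operatorname{rank}G)$.*

For the last sentence of Theorem 1, take $L=2T$. The resulting bound is $O(\sqrt{DT})$ when $D\le T$, and otherwise the trivial bound $2T$ suffices. Corollary 4 follows in the same way, using Theorem 2 and $r\ge\operatorname{rank}G$ for the lower bound.

### 3.1 Proof of Theorem 10.

The main step shows that $H$ is strongly concave in every direction that changes the loss.

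**Claim 12** *For every trial $t$ and all distributions $\mu,\nu$ on $G'$,*
$$\Big(\sqrt{L_t(\mu)}-\sqrt{L_t(\nu)}\Big)^2\le12\Big(2H\big(\tfrac{\mu+\nu}2\big)-H(\mu)-H(\nu)\Big).$$

**Proof:** Write $\psi_R=\psi_{z_R}$ and $w_R=Rx_t-y_t$. Define the polynomial
$$p_R(\zeta)=\tfrac12\,w_R^\top\big(\Psi(\zeta)x_t-y_t\big).$$
Let $\Pi$ be the orthogonal projection onto the finite-dimensional space spanned by $\{\psi_R:R\in G'\}$. Define an operator $\Lambda$ on this space by $\Lambda\psi_R=\Pi(p_R\psi_R)$. By (3),
$$\langle\psi_{R'},\Lambda\psi_R\rangle=\tfrac12\,w_R^\top w_{R'}\,\langle\psi_{R'},\psi_R\rangle .$$
This is real and symmetric in $R,R'$, so $\Lambda$ is Hermitian. Setting $R'=R$ shows that $\operatorname{Tr}\Lambda P_\mu=L_t(\mu)$. By (3), (4) and the triangle inequality in $L^2$,
$$\|\Lambda\psi_R\|^2\le\mathbf E|p_R(z_R+\zeta)|^2\le\tfrac14(\sqrt6+1)^2\|w_R\|^2\le6L_t(R).$$

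Put $P=P_\mu$ and $Q=P_\nu$. Averaging the last inequality gives $\|\Lambda\sqrt P\|_F^2\le6L_t(\mu)$, and likewise for $Q$. Since
$$P-Q=(\sqrt P-\sqrt Q)\sqrt P+\sqrt Q(\sqrt P-\sqrt Q),$$
the Cauchy–Schwarz inequality yields
$$|L_t(\mu)-L_t(\nu)|\le\sqrt6\,\|\sqrt P-\sqrt Q\|_F\Big(\sqrt{L_t(\mu)}+\sqrt{L_t(\nu)}\Big).$$
So the left side of the claim is at most $6\|\sqrt P-\sqrt Q\|_F^2$.

Let $V=(P+Q)/2$. The bracket on the right side of the claim equals $\Delta(P,V)+\Delta(Q,V)$, where $\Delta(P,V)=\operatorname{Tr}P(\log P-\log V)$. If $P$ and $V$ have eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$, then
$$\Delta(P,V)=\sum_{i,j}|\langle u_i,v_j\rangle|^2\Big(\alpha_i\log\frac{\alpha_i}{\beta_j}-\alpha_i+\beta_j\Big).$$
The scalar inequality $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$ gives $\Delta(P,V)\ge\|\sqrt P-\sqrt V\|_F^2$. The same holds for $Q$. Hence the bracket is at least $\frac12\|\sqrt P-\sqrt Q\|_F^2$. ■

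Let $a=\sqrt{L_t(\mu_t)}$ and $b=\sqrt{L_t(\mu_{t+1})}$. Since $\mu_t$ minimizes $\Phi_t$, Claim 12 gives
$$\Phi_t(\mu_{t+1})-\Phi_t(\mu_t)\ge\Phi_t(\mu_{t+1})+\Phi_t(\mu_t)-2\Phi_t\big(\tfrac{\mu_t+\mu_{t+1}}2\big)\ge\frac{(a-b)^2}{12}.$$
Adding $\eta b^2$ and applying the Cauchy–Schwarz inequality,
$$\Phi_{t+1}(\mu_{t+1})-\Phi_t(\mu_t)\ge\frac{(a-b)^2}{12}+\eta b^2\ge\frac{a^2}{12+1/\eta}. \tag{5}$$

Let $L^\star\le L$ be the loss of the best element of $G$. Some element of $G'$ has loss at most $L^\star+1$, and a point mass has entropy $0$. So $\Phi_{T+1}(\mu_{T+1})\le\eta(L^\star+1)$. Also $\Phi_1(\mu_1)\ge-D$. Summing (5) over $t$,
$$\sum_{t=1}^TL_t(\mu_t)\le\Big(12+\frac1\eta\Big)\big(\eta(L^\star+1)+D\big)\le L^\star+1+12\eta(L+1)+\frac D\eta+12D.$$
The choice of $\eta$ completes the proof. ■

### 3.2 Proof of Theorem 11.

We first show that tensor products tolerate noise, with a bound that does not depend on the dimensions of the factors.

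**Claim 13** *Let $U_1,\dots,U_k$ be orthogonal matrices of any sizes. Let $\zeta_1,\dots,\zeta_k$ be independent standard complex Gaussian matrices of the same sizes, and let $\tau_j\ge0$. For all complex tensors $w,x$,*
$$\mathbf E\Big|w^*\bigotimes_{j=1}^k(U_j+\tau_j\zeta_j)\,x\Big|^2\le\|w\|^2\|x\|^2\prod_{j=1}^k(1+\tau_j^2).$$

**Proof:** Expand the product according to the set $J$ of factors in which the noise is chosen. Terms with different $J$ are orthogonal in $L^2$.

Fix $J$. Reshape $w$ and $x$ into matrices $W$ and $X$ whose rows are indexed by the factors in $J$. Write $\zeta_J=\bigotimes_{j\in J}\zeta_j$ and $U_{J^c}=\bigotimes_{j\notin J}U_j$. The term for $J$ is
$$\Big(\prod_{j\in J}\tau_j\Big)\operatorname{Tr}\big(\zeta_J\,XU_{J^c}^\top W^*\big).$$
The entries of $\zeta_J$ are orthonormal in $L^2$. So the trace has second moment $\|XU_{J^c}^\top W^*\|_F^2\le\|x\|^2\|w\|^2$. Summing over $J$ proves the claim. ■

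**Splitting the group.** Every compact Lie group has a finite subgroup that meets each connected component [HM06, Chapter 6]. Let $F$ be such a subgroup of $G$. The identity component of $G$ is a product of a central torus $Z$ and commuting simple factors. Let $S'$ be the product of the small factors, and let $S_1,\dots,S_p$ be the large ones. Then
$$G=\mathcal U\cdot S_1\cdots S_p,\qquad\text{where }\mathcal U=F\,Z\,S'.$$
The ranks of all the simple factors sum to at most $\operatorname{rank}G\le r$, and $\dim S'=O(\ell\operatorname{rank}G)$. Apply Lemmas 5–7 with $\varepsilon=1/(3n)$ and use (1). This gives
$$\log N(\mathcal U,1/n)=O(r\ell^2). \tag{6}$$
If $G$ is connected and semisimple, we take $F$ and $Z$ trivial, and the bound becomes $O(\ell^2\operatorname{rank}G)$.

**The polynomial map.** Let $m_i$ and $d_i\le4m_i$ be the parameters of $S_i$ from Section 2.5. Set
$$b_i=\log_2(m_i/\ell)\ge3,\qquad k_i=\lfloor\ell/b_i\rfloor,\qquad\tau_i^2=b_i/\ell .$$
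Let $\widetilde S$ be the product of the simply connected covers of $S_1,\dots,S_p$. Decompose $\mathbb C^n$ orthogonally into irreducible representations $W_\alpha$ of $\widetilde S$. Each $W_\alpha$ is a tensor product of irreducible representations of the factors. By Lemma 8 it embeds, equivariantly and isometrically, in $\bigotimes_i(\mathbb C^{d_i})^{\otimes a_{\alpha i}}$, where
$$\sum_ia_{\alpha i}b_i\le\log_2\dim W_\alpha\le\ell .$$
In particular,
$$a_{\alpha i}\le k_i\qquad\text{and}\qquad\prod_i(1+\tau_i^2)^{a_{\alpha i}}\le e. \tag{7}$$
Let $J_\alpha$ be the orthogonal projection onto $W_\alpha$ followed by this embedding. Then $\sum_\alpha\|J_\alpha x\|^2=\|x\|^2$ for all $x$.

The variables of the model are an $n\times n$ matrix $X_0$ and $d_i\times d_i$ matrices $X_{ij}$ for $i\le p$ and $j\le k_i$. Define
$$\Psi(X)=\frac{X_0}{\sqrt n}\;\sum_\alpha J_\alpha^*\Big(\bigotimes_{i\le p}\ \bigotimes_{j\le a_{\alpha i}}\tau_iX_{ij}\Big)J_\alpha ,$$
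where an empty tensor product is $1$.

For each $R\in G$ fix a factorization $R=US$ with $U\in\mathcal U$ and $S\in S_1\cdots S_p$, and fix a lift of $S$ to $\widetilde S$. Let $U_i\in\mathcal O(d_i)$ be the image of the $i$-th component of the lift in the natural representation. Let $z_R$ be the point with
$$X_0=\sqrt n\,U,\qquad X_{ij}=U_i/\tau_i\quad(j\le k_i).$$
By equivariance, $\Psi(z_R)=US=R$.

**The noise bound.** Write $\Psi(z_R+\zeta)=(U+\zeta_0/\sqrt n)\,\widehat S$, where $\widehat S$ is the sum over $\alpha$ and is independent of $\zeta_0$. By the triangle inequality in $L^2$, Claim 13 and (7), every fixed $v\in\mathbb C^n$ satisfies
$$\big(\mathbf E|v^*\widehat Sx|^2\big)^{1/2}\le\sqrt e\sum_\alpha\|J_\alpha v\|\|J_\alpha x\|\le\sqrt e\,\|v\|\|x\|.$$
Condition on $\zeta_0$ and take $v=(U+\zeta_0/\sqrt n)^*w$. Since $\mathbf E\|v\|^2=2\|w\|^2$, we obtain (4) with the constant $2e<6$.

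**The capacity.** By Lemma 9(a) it suffices to add up the capacities of the block $X_0$ and of the blocks $(X_{ij})_{j\le k_i}$ for $i\le p$.

If $\|U-U'\|\le1/n$, then $\|\sqrt n\,U-\sqrt n\,U'\|_F\le1$. By Lemma 9(b) and (c), the block $X_0$ therefore contributes at most
$$\log N(\mathcal U,1/n)+1+\log(1+n^2).$$

Block $i$ consists of $k_i$ equal matrices, so it lies in a subspace of dimension $d_i^2$. Its squared norm is
$$k_id_i/\tau_i^2\le E_i:=d_i\ell^2/b_i^2.$$
Since $d_i\le4\ell\,2^{b_i}$, we have $d_i^2/E_i\le4b_i^2\,2^{b_i}$. By Lemma 9(c), this block contributes
$$O(E_ib_i)=O(d_i\ell^2)=O(\ell^2\operatorname{rank}S_i).$$
Summing over $i$ and using (6) proves both statements of Theorem 11. ■

## 4 Lower Bound

Both lower bounds use the random-sign adversary of [HKW10]. Fix $q\le T$ pairs of unit vectors $(u_i,v_i)$. The adversary cycles through them. When it uses pair $i$ in trial $t$, it presents $x_t=u_i$ and $y_t=\sigma_tv_i$, with independent uniform signs $\sigma_t$. Every learner has expected loss $T$.

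Let $X_i$ be the sum of the signs used with pair $i$. The regret, averaged over the signs, is
$$\mathbf E\max_{R\in G}\sum_{i=1}^qX_i\,v_i^\top Ru_i. \tag{8}$$
Some fixed sequence of signs forces at least this much regret. Each pair is used at least $T/(2q)$ times, so Khintchine's inequality [Haa82] gives
$$\sum_{i=1}^q\mathbf E|X_i|\ge\tfrac12\sqrt{qT}. \tag{9}$$

**Proof of Theorem 2.** Let $q=\min\{r,T\}$, and let $\chi_1,\dots,\chi_q$ be dissociated weights of a closed abelian subgroup $A$.

There are real unit vectors $u_i$ with $u_i^\top au_i=\operatorname{Re}\chi_i(a)$ for all $a\in A$. If $\chi_i$ is real, take a real eigenvector. Otherwise a unit eigenvector $\xi$ of weight $\chi_i$ is orthogonal to $\bar\xi$, and we take $(\xi+\bar\xi)/\sqrt2$. Set $v_i=u_i$.

Consider the Riesz product
$$\rho(a)=\prod_{i=1}^q\big(1+\operatorname{sgn}(X_i)\operatorname{Re}\chi_i(a)\big)\ge0 .$$
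Expand it using $\operatorname{Re}\chi=(\chi+\chi^{-1})/2$. By dissociation, every term other than the constant $1$ integrates to zero against the Haar probability measure on $A$. So $\rho$ is a probability density, and the maximum in (8) is at least the average over $A$ with density $\rho$.

The $X_i$ are independent and symmetric, so $\mathbf E[X_i\rho(a)]=\mathbf E|X_i|\cdot\operatorname{Re}\chi_i(a)$. Therefore (8) is at least
$$\sum_{i=1}^q\mathbf E|X_i|\int_A(\operatorname{Re}\chi_i)^2\;\ge\;\frac12\sum_{i=1}^q\mathbf E|X_i|\;\ge\;\frac14\sqrt{qT}.\qquad■$$

The next theorem shows that noncommutativity does have a logarithmic price.

**Theorem 3** *For infinitely many $n$ there is a connected closed subgroup $G\subseteq\mathcal{SO}(n)$ whose minimax regret, for all $T\ge(\log_2n)^2$, is*
$$\Omega\Big(\sqrt{rT\cdot\frac{\log n}{\log\log n}}\Big).$$

**Proof:** For $m\ge2$, let the unitary group $\mathrm U(m)$ act on $\mathbb C^m\oplus\operatorname{Sym}^m(\mathbb C^m)$, regarded as a real space. The action is faithful. Its dimension is $n=2m+\binom{2m}m$, so $2^m\le n\le4^m$.

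We first bound $r$. An abelian subgroup is conjugate to a group of diagonal unitary matrices. Its weights are monomials in the $m$ diagonal entries, with exponents in $[-m,m]$. The $2^q$ subset products of $q$ dissociated weights are distinct, so $2^q\le(2qm+1)^m$. Hence $r=O(m\log m)$.

Now use one pair of vectors for each $1\le j<k\le m$:
$$\xi_{jk}=(e_j+e_k)/\sqrt2,\qquad u_{jk}=\xi_{jk}^{\otimes m},\qquad v_{jk}=i\,u_{jk}.$$
If $U\in\mathrm U(m)$ acts as the rotation $R$, then the real inner product of $v_{jk}$ and $Ru_{jk}$ is $\operatorname{Im}\big((\xi_{jk}^*U\xi_{jk})^m\big)$.

Given signs $s_{jk}$, let $Y$ be the real symmetric matrix with zero diagonal and entries $Y_{jk}=s_{jk}/(8m)$. Let $U=e^{iY}$. For $\xi=\xi_{jk}$ we have $\xi^*Y\xi=s_{jk}/(8m)$ and
$$|\xi^*U\xi-1-i\,\xi^*Y\xi|\le\tfrac12\|Y\xi\|^2\le\frac1{64m}.$$
Thus $\xi^*U\xi=1+\omega/m$ with $|\omega-is_{jk}/8|\le1/64$. Since $|(1+\omega/m)^m-1-\omega|\le|\omega|^2\le(9/64)^2$,
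$$s_{jk}\operatorname{Im}\big((\xi^*U\xi)^m\big)\ge\frac18-\frac1{64}-\Big(\frac9{64}\Big)^2>\frac1{12}.$$
Choose each $s_{jk}$ to agree in sign with $X_{jk}$. By (8) and (9), the regret is at least $\frac1{24}\sqrt{\binom m2T}$. The theorem follows because $m^2/r=\Omega(m/\log m)$ and $m=\Theta(\log n)$. ■

## 5 Conclusions

We have shown that the abelian subgroups of a compact group of orthogonal matrices determine its minimax regret to within a factor $O(\log n)$. The lower bound uses fixed instances and independent random signs. Hence the sequential and the classical worst-case Rademacher complexities of the class $\{(x,y)\mapsto y^\top Rx:R\in G\}$ also agree to within this factor.

Two limitations remain. First, the worst-case ratio between the minimax regret and $\sqrt{rT}$ is only located between $\sqrt{\log n/\log\log n}$ and $\log n$. For $\mathcal{SO}(n)$ itself the ratio is bounded [HKW16].

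Second, Algorithm 1 is not computationally efficient, and efficiency cannot be expected for all groups. For sign changes acting on tensors of order three, the examples can encode linear equations modulo $2$ in three variables each. A polynomial-time learner that plays group elements and has our regret bound would approximate MAX-3LIN to any constant additive error, which is NP-hard [Hås01]. It is open whether the bound of Theorem 1 can be attained in polynomial time given an oracle for the offline problem over $G$.

## A Proof of Lemma 8

Write the weights of $W$ in the standard way as vectors with $m$ coordinates. For $\mathrm{SU}(m)$ they are taken modulo constant vectors. We use two standard facts.

- The set of weights is invariant under permutations of coordinates. Except for $\mathrm{SU}(m)$, it is also invariant under changing an even number of signs.
- If $\nu$ is a weight and $\nu_i>\nu_j$, then $\nu-e_i+e_j$ is a weight.

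There are at most $n\le2^\ell$ weights, and $\binom ms\ge2^s$ for $s\le m/2$. Let $\lambda$ be the highest weight.

*Step 1: $\lambda$ has an integer representative with at most $2\ell$ nonzero coordinates.* For $\mathrm{SU}(m)$, suppose that $\lambda_j>\lambda_{j+1}$. Then $\lambda$ has at least $\binom mj$ distinct permutations, so $\min\{j,m-j\}\le\ell$. Thus $\lambda_{\ell+1}=\dots=\lambda_{m-\ell}$, and we normalize this common value to zero.

For the other groups, $s$ nonzero coordinates give at least $2^{s-1}$ weights by sign changes. So $s\le\ell+1\le2\ell$. The coordinates are all integers or all half-integers, and one of them is zero, so they are integers.

*Step 2: the dimension bound.* Let $a=\sum_j|\lambda_j|$. A weight with $s<m/2$ nonzero coordinates has at least $\binom ms$ distinct permutations. This is also true modulo constant vectors, because zero is the majority value. Any such weight therefore has $s\le\ell$. In particular this applies to $\lambda$.

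Start from $\lambda$. As long as some coordinate has absolute value at least $2$, move one unit of it, with its sign, to a zero coordinate. By the second fact the result is again a weight. The move preserves the sum of the absolute values and enlarges the support by one. The new support has size at most $\ell+1<m/2$, and hence at most $\ell$.

The process ends at a weight in $\{-1,0,1\}^m$ with exactly $a$ nonzero coordinates. Consequently $a\le\ell$ and
$$\dim W\ge\binom ma\ge(m/\ell)^a.$$

*Step 3: the embedding.* Since $\lambda$ is dominant, it is a sum of vectors of the form $e_1+\dots+e_j$ and, for $\mathrm{SU}(m)$, of the form $-(e_{m-j+1}+\dots+e_m)$. The lengths $j$ sum to $a$. Each of these vectors is the weight of a highest weight vector in $\bigwedge^j\mathbb C^d\subseteq(\mathbb C^d)^{\otimes j}$. For $\mathrm{SU}(m)$ this uses the fact that $\mathbb C^d$ contains both the defining representation and its dual. The tensor product of these highest weight vectors is a highest weight vector of weight $\lambda$ in $(\mathbb C^d)^{\otimes a}$, and it generates a copy of $W$. ■

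## B Elements of a finite group near the identity commute

This argument is due to Bieberbach and Frobenius. Let $a,b$ belong to a finite subgroup of $\mathcal O(n)$, with $\|a-I\|<1/2$ and $\|b-I\|<1/2$. Define $b_0=b$ and $b_{j+1}=ab_ja^{-1}b_j^{-1}$. Then
$$\|b_{j+1}-I\|=\|ab_j-b_ja\|\le2\|a-I\|\,\|b_j-I\|.$$
So $\|b_j-I\|$ stays below $1/2$ and tends to zero. Since the group is finite, $b_j=I$ for large $j$.

Suppose that $b_{j+1}=I$ for some $j\ge1$, and put $c=b_{j-1}$. Then $a$ commutes with $b_j$, and hence with $cac^{-1}$. Let $E_\theta\subseteq\mathbb C^n$ be the eigenspaces of $a$. Each eigenspace $cE_\theta$ of $cac^{-1}$ is the sum of its intersections with the spaces $E_{\theta'}$. For $\theta'\ne\theta$ the intersection is zero, because $\|c-I\|<1/2$ prevents $c$ from mapping a unit vector to an orthogonal one. So $cE_\theta=E_\theta$ for every $\theta$. This means that $c$ commutes with $a$, that is, $b_j=I$.

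By downward induction $b_1=I$, so $ab=ba$. ■
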